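# A Square-Root Law for Learning with $\alpha$-Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how the constant $\alpha$ substituted for missing inputs affects a one hidden layer network with a random first layer and a ridge-trained output. The inputs are $p$ standardized Gaussian features with any well-conditioned covariance. Each is kept independently with probability $\varepsilon$, at training and at test time, and the regression function is smooth. With $n=p^\kappa$ samples and at least $n$ neurons, we prove that the excess risk is
$$\pi\varepsilon\varphi(\alpha)J(\alpha)\,\kappa^{-1/2}+o(\kappa^{-1/2})$$
as $p\to\infty$ and then $\kappa\to\infty$. Here $\varphi$ is the Gaussian density and $J(\alpha)$ is the total squared jump of the Bayes predictor between "missing" and "observed at $\alpha$". To reach excess risk $\delta$, mean imputation thus needs an exponent $\kappa$ of order $\delta^{-2}$ whenever $J(0)$ has a positive limit. For linear regression functions, we show that $\alpha=\sqrt{2\log(1/\delta)}$ makes this exponent polylogarithmic, and that the constant $2$ cannot be lowered.

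## 1. Introduction

The simplest way to feed incomplete data to a neural network is to replace every missing entry by a constant. Seddik et al. (2020) called this operation $\alpha$-Dropout and asked which constant generalizes best. They computed the error of a ridge classifier trained on $\alpha$-imputed features when $n$ and $p$ are proportional, and found examples where $\alpha\neq0$ is preferable. Their predictor is linear in the imputed features, so it cannot recognize $\alpha$ as a signal that a feature is absent. A nonlinear layer placed after the imputation can.

For such learners, existing theory says little about the choice of $\alpha$. Constant imputation followed by a universally consistent learner reaches the Bayes risk for continuous features, whatever the constant (Josse et al., 2019; Bertsimas et al., 2021). Le Morvan et al. (2021) extended consistency to almost all imputations. They also observed that the function to be learned is generally discontinuous, without quantifying the cost. Quantitative results concern linear or logistic predictors (Ayme et al., 2023; 2024; Verchand & Montanari, 2024), or networks that also receive the missingness pattern (Ma et al., 2025).

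This article computes the cost, with its exact constant, for a wide network with a random first layer. We consider Gaussian inputs with well-conditioned covariance, independent masks at training and test time, and smooth targets. In the regime $n=p^\kappa$, with $p\to\infty$ and then $\kappa\to\infty$, the excess risk has leading term
$$\pi\,\varepsilon\,\varphi(\alpha)\,J(\alpha)\sqrt{\frac{\log p}{\log n}}.$$
To our knowledge, this is the first sharp comparison of imputation constants for a nonlinear network. Already for linear targets, the mean can be the worst constant, and a suitable $\alpha$ lowers the sample size for excess risk $\delta$ from $p^{\Theta(1/\delta^2)}$ to $p^{\mathrm{polylog}(1/\delta)}$.

We build on the principle that high-dimensional kernel and random feature methods behave like low-degree polynomials (El Karoui, 2010; Ghorbani et al., 2021; Donhauser et al., 2021; Kaushik et al., 2025), and prove the version needed for masked data. The main work is to find the error of the best polynomial. It must fit $2^p$ missingness patterns at once, and our error terms must not grow with $p$.

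*Notation:* $\varphi$ is the standard Gaussian density and $h_l$ are its orthonormal Hermite polynomials. We set $K_k(s,t)=\sum_{l\le k}h_l(s)h_l(t)$ and $K_k(t)=K_k(t,t)$. The Euclidean norm is $|\cdot|$, the $L^q$ norm is $\|\cdot\|_q$, and $\|\cdot\|=\|\cdot\|_2$. The symbol $\odot$ denotes the entrywise product.

## 2. Model and Problem Statement

Let $\boldsymbol x\sim\mathcal N(0,\boldsymbol\Sigma)$ in $\mathbb R^p$, and let $y$ be a real label with $f(\boldsymbol x)=\mathbb E[y\mid\boldsymbol x]$. The mask $\boldsymbol b$ is independent of $(\boldsymbol x,y)$ and has i.i.d. $\mathrm{Ber}(\varepsilon)$ entries, with $\varepsilon\in(0,1)$ fixed. The imputed input and its standardized version are
$$\tilde{\boldsymbol x}=\boldsymbol b\odot\boldsymbol x+\alpha(\mathbf 1-\boldsymbol b),\qquad \bar{\boldsymbol x}=\frac{\tilde{\boldsymbol x}-(1-\varepsilon)\alpha\mathbf 1}{\sqrt{\varepsilon+\alpha^2\varepsilon(1-\varepsilon)}}.$$
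Mean imputation is $\alpha=0$. The Bayes predictor is
$$f^*(\boldsymbol b,\boldsymbol x)=\mathbb E\big[f(\boldsymbol x)\mid \boldsymbol b,\ (x_j)_{j:\,b_j=1}\big].$$
It is almost surely a function of $\tilde{\boldsymbol x}$, so the Bayes risk does not depend on $\alpha$.

The hidden layer is
$$\boldsymbol\Phi(\tilde{\boldsymbol x})=N^{-1/2}\big(\sigma(\boldsymbol w_i^\intercal\bar{\boldsymbol x}/\sqrt p+t_i)\big)_{i\le N},$$
with independent $\boldsymbol w_i\sim\mathcal N(0,\boldsymbol I_p)$ and $t_i\sim\mathcal N(0,1)$. Given $n$ independent pairs $(\tilde{\boldsymbol x}_i,y_i)$, the network is $\hat f_\gamma=\hat{\boldsymbol a}^\intercal\boldsymbol\Phi$, where $\hat{\boldsymbol a}$ minimizes
$$\sum_{i\le n}\big(y_i-\boldsymbol a^\intercal\boldsymbol\Phi(\tilde{\boldsymbol x}_i)\big)^2+\gamma|\boldsymbol a|^2 .$$
We take $n=\lceil p^\kappa\rceil$ and any width $N\ge n$. Our object of study is the excess risk with tuned penalty,
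$$\mathcal E_p(\alpha,\kappa)=\inf_{\gamma\ge1/p}\mathbb E\,\|\hat f_\gamma-f^*\|^2 ,$$
where the expectation is over the sample and the hidden layer. Unlike in Seddik et al. (2020), the mask acts before the nonlinearity and remains present at test time, as it does for missing data.

## 3. Main Results

We first solve the underlying approximation problem, then derive the performance of the network and the choice of $\alpha$.

### 3.1. Best Polynomial Predictor

Write $f=\sum_r f_r$ for the decomposition of $f$ into Hermite components of degree $r$. Both $\boldsymbol\Sigma$ and the law of $y$ may depend on $p$.

**Assumption 3.1.** *For constants $\lambda\in(0,1)$ and $C_0$ independent of $p$:*

1. *$\Sigma_{jj}=1$ for all $j$, and $\lambda\boldsymbol I\preceq\boldsymbol\Sigma\preceq\lambda^{-1}\boldsymbol I$;*
2. *$\sum_r(1+r)^6\|f_r\|^2\le C_0$ and $\mathbb Ey^4\le C_0$;*
3. *$\sigma$ is a fixed Lipschitz function that is not a finite linear combination of functions $t^le^{zt}$, with $l\in\mathbb N$ and $z\in\mathbb C$.*

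The second condition asks for six derivatives in mean square. It covers linear and logistic models with bounded coefficient norm, and polynomials of bounded degree and norm. The third holds for ReLU, tanh and the sigmoid.

For a function $F(\boldsymbol b,\boldsymbol x)$, let $\partial_jF=F|_{b_j=1}-F|_{b_j=0}$. Define the *jump energy*
$$J_p(\alpha)=\sum_{j=1}^p\mathbb E\big[(\partial_jf^*)^2\mid x_j=\alpha\big].$$
It measures how differently the Bayes predictor treats two situations that produce the same imputed input. We use its continuous version, which exists and is bounded in $p$ by Lemma A.2. Let $\mathcal P_k$ be the polynomials in $\tilde{\boldsymbol x}$ of total degree at most $k$.

**Proposition 3.2.** *Under Assumption 3.1, for every fixed $\alpha$,*
$$\lim_{k\to\infty}\ \sup_p\ \Big|\sqrt k\,\min_{P\in\mathcal P_k}\|P-f^*\|^2-\pi\varepsilon\varphi(\alpha)J_p(\alpha)\Big|=0 .$$

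For $p=1$ and $f$ a polynomial of degree at most $k$, the minimum is $J_1(\alpha)/\big(K_k(\alpha)/\varepsilon+1/(1-\varepsilon)\big)$, by the classical extremal property of the Christoffel function $1/K_k$ (Nevai, 1986). The proposition says that these one-dimensional costs add up to first order, uniformly in the dimension, even though the coordinates are correlated and share one degree budget.

### 3.2. Generalization Performance of $\alpha$-Dropout

**Theorem 3.3** (Square-root law). *Under Assumption 3.1, for every fixed $\alpha$,*
$$\lim_{\kappa\to\infty}\ \limsup_{p\to\infty}\ \Big|\sqrt\kappa\;\mathcal E_p(\alpha,\kappa)-\pi\varepsilon\varphi(\alpha)J_p(\alpha)\Big|=0 .$$

The constant depends neither on the activation nor on the label noise. The proof gives the upper bound with $\gamma=p$, and the lower bound for every width $N\ge1$.

To express the law as a sample size, define
$$\kappa_\delta(\alpha)=\inf\{\kappa>0:\ \limsup_p\mathcal E_p(\alpha,\kappa)\le\delta\}.$$

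**Corollary 3.4** (Sample exponent). *Under Assumption 3.1, if $\alpha$ is fixed and $J_p(\alpha)\to J(\alpha)>0$, then*
$$\kappa_\delta(\alpha)\sim\big(\pi\varepsilon\varphi(\alpha)J(\alpha)/\delta\big)^2\qquad\text{as }\delta\to0 .$$

### 3.3. A Threshold for the Choice of $\alpha$

Let $f(\boldsymbol x)=\boldsymbol\beta^\intercal\boldsymbol x$. Given the mask, let $r_j$ be the residual of $x_j$ after regression on the observed features other than $j$, and let $\nu_j$ be its variance. Let $\theta_j$ be the coefficient of $x_j$ when $f$ is regressed on these features together with $x_j$. Then $\partial_jf^*=\theta_jr_j$. Given $x_j=\alpha$, the residual has law $\mathcal N(\nu_j\alpha,\nu_j(1-\nu_j))$. Hence
$$J_p(\alpha)=A_p+B_p\alpha^2,\qquad A_p=\sum_j\mathbb E\,\theta_j^2\nu_j(1-\nu_j),\qquad B_p=\sum_j\mathbb E\,\theta_j^2\nu_j^2. \tag{1}$$
The jump grows quadratically in $\alpha$, while the density decays much faster. The next result locates the value of $\alpha$ at which the polynomial dependence on $1/\delta$ disappears.

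**Theorem 3.5** (Threshold). *Let Assumption 3.1 hold with $f(\boldsymbol x)=\boldsymbol\beta^\intercal\boldsymbol x$ and $\inf_p|\boldsymbol\beta|>0$. Fix $\zeta>0$ and put $\alpha_\delta=\zeta\sqrt{2\log(1/\delta)}$. There are $c,C>0$ such that, for all small $\delta$:*

1. *if $\zeta<1$, then $c\,\delta^{-2(1-\zeta^2)}\le\kappa_\delta(\alpha_\delta)\le C\,\delta^{-2(1-\zeta^2)}\log^6(1/\delta)$;*
2. *if $\zeta\ge1$, then $\kappa_\delta(\alpha_\delta)\le C\log^6(1/\delta)$.*

## 4. Examples

### 4.1. The Mean Can Be the Worst Constant

Let $f=x_1-x_2$, where $x_1,x_2$ have correlation $\rho$ and are independent of the other features. Equation (1) gives
$$A_p=2\varepsilon\rho^2(1-\rho^2),\qquad B_p=2\varepsilon(1-\rho^2)^2+2(1-\varepsilon)(1-\rho)^2 .$$
For $0<|\rho|<1$, mean imputation therefore has $\kappa_\delta(0)\sim\pi\varepsilon^2A_p^2/(2\delta^2)$. Moreover, $\varphi(\alpha)J_p(\alpha)$ is maximal at $\alpha=0$ whenever $A_p\ge2B_p$. This holds for $\varepsilon=1/2$ and $\rho=0.9$, where $A_p=0.1539$ and $B_p=0.0461$.

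Affine predictors rank the constants in the opposite order. With $\boldsymbol c=\mathrm{Cov}(\boldsymbol x,y)$, the best affine function of $\tilde{\boldsymbol x}$ explains the variance
$$\boldsymbol c^\intercal\big(\boldsymbol\Sigma+\tfrac{1-\varepsilon}{\varepsilon}(1+\alpha^2)\boldsymbol I\big)^{-1}\boldsymbol c,$$
which is largest at $\alpha=0$. The gain in Theorem 3.5 is thus a nonlinear effect.

### 4.2. Conditional Imputation Does Not Avoid the Law

Let $\boldsymbol\Sigma=\boldsymbol I$, so that $\alpha=0$ is the exact conditional mean of each missing entry. For $f=x_1^2$ we have $J_p(\alpha)=(\alpha^2-1)^2$, and so $\kappa_\delta(0)\sim\pi\varepsilon^2/(2\delta^2)$. This gives, for our network, the cost of the discontinuity pointed out by Le Morvan et al. (2021).

## 5. Conclusion and Discussion

All imputation constants have the same Bayes risk, but they can lead to very different sample sizes. For the network studied here, the leading cost of a constant is the density of the data at that constant times the jump energy it creates. It becomes small when the constant is a value that the data rarely take.

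The results are asymptotic in $\kappa$ and do not recommend a large $\alpha$ when $n$ is comparable to $p$. We have not treated trained first layers, informative masks, or non-Gaussian inputs, including Gaussian mixtures.

## References

- Adamczak, R. and Wolff, P. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 2015.
- Avram, F. and Taqqu, M. Noncentral limit theorems and Appell polynomials. *Ann. Probab.*, 1987.
- Ayme, A., Boyer, C., Dieuleveut, A., and Scornet, E. Naive imputation implicitly regularizes high-dimensional linear models. arXiv:2301.13585, 2023.
- Ayme, A., Boyer, C., Dieuleveut, A., and Scornet, E. Random features models: a way to study the success of naive imputation. arXiv:2402.03839, 2024.
- Bertsimas, D., Delarue, A., and Pauphilet, J. Simple imputation rules for prediction with missing data. arXiv:2104.03158, 2021.
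- Burkholder, D. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.
- Donhauser, K., Wu, M., and Yang, F. How rotational invariance of common kernels prevents generalization in high dimensions. arXiv:2104.04244, 2021.
- El Karoui, N. The spectrum of kernel random matrices. *Ann. Statist.*, 2010.
- Feller, W. *An Introduction to Probability Theory and Its Applications*, vol. II. Wiley, 1971.
- Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
- Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- Josse, J., Chen, J. M., Prost, N., Scornet, E., and Varoquaux, G. On the consistency of supervised learning with missing values. arXiv:1902.06931, 2019.
- Kaushik, C., Romberg, J., and Muthukumar, V. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892, 2025.
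- Le Morvan, M., Josse, J., Moreau, T., Scornet, E., and Varoquaux, G. NeuMiss networks: differentiable programming for supervised learning with missing values. *NeurIPS*, 2020.
- Le Morvan, M., Josse, J., Scornet, E., and Varoquaux, G. What's a good imputation to predict with missing values? *NeurIPS*, 2021.
- Ma, T., Wang, T., and Samworth, R. J. Deep learning with missing data. arXiv:2504.15388, 2025.
- Nevai, P. Géza Freud, orthogonal polynomials and Christoffel functions. A case study. *J. Approx. Theory*, 1986.
- Pisier, G. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- Seddik, M. E. A., Couillet, R., and Tamaazousti, M. A random matrix analysis of learning with α-Dropout. *ICML Artemiss Workshop*, 2020.
- Verchand, K. A. and Montanari, A. High-dimensional logistic regression with missing data: imputation, regularization, and universality. arXiv:2410.01093, 2024.
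- Zhang, T. Leave-one-out bounds for kernel methods. *Neural Computation*, 2003.

## A. Proofs

Unless stated otherwise, $c,C>0$ depend only on $\lambda,\varepsilon,C_0$. Write $b_S=\prod_{j\in S}b_j$, $\partial_S=\prod_{j\in S}\partial_j$ and $\xi_j=(b_j-\varepsilon)/(\varepsilon(1-\varepsilon))$, so that $\mathbb E_{b_j}[\xi_jF]=\partial_jF$.

A function $F(\boldsymbol b,\boldsymbol x)$ is *observable* if, for each $\boldsymbol b$, it depends only on the $x_j$ with $b_j=1$. It has *type $(R,m)$*, where $1\le R\le m$, if it is observable and is a polynomial of degree at most $R$ in $\boldsymbol x$ and at most $m$ in $\boldsymbol b$.

**Lemma A.1** (Standard tools).

1. *$K_k(t)\le C\sqrt{k+1}\,e^{t^2/2}$, and $K_k(t)\sim\sqrt k/(\pi\varphi(t))$ for fixed $t$. A Hilbert-valued polynomial $G$ of degree at most $k$ satisfies $\|G(t)\|^2\le K_k(t)\int\|G\|^2\varphi$.*
2. *A polynomial of degree $r$ in Gaussian variables satisfies $\|G\|_q\le(q-1)^{r/2}\|G\|$ for $q\ge2$.*
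3. *If $G$ has degree at most $m$ in $\boldsymbol b$, and each $G_j$ has degree less than $m$ and does not depend on $b_j$, then*
$$\sum_{|S|=s}\mathbb E_{\boldsymbol b}(\partial_SG)^2\le\binom ms\frac{\mathbb E_{\boldsymbol b}G^2}{(\varepsilon(1-\varepsilon))^{s}},\qquad \mathbb E_{\boldsymbol b}\Big(\sum_j\xi_jG_j\Big)^2\le Cm\sum_j\mathbb E_{\boldsymbol b}G_j^2 .$$
4. *Let $W$ be a function of $\boldsymbol b$ and of an independent Gaussian vector $\boldsymbol g$ with covariance at most $\lambda^{-1}\boldsymbol I$, smooth in $\boldsymbol g$. For $q\ge2$,*
$$\|W-\mathbb EW\|_q\le Cq\Big(\sum_j\|\partial_jW\|_q^2+\sum_i\|\partial W/\partial g_i\|_q^2\Big)^{1/2}.$$

*Proof.* Mehler's formula gives $\sum_l\tau^lh_l(t)^2=(1-\tau^2)^{-1/2}e^{\tau t^2/(1+\tau)}$. Taking $\tau=1-1/(k+2)$ gives the bound on $K_k$, and the Tauberian theorem for power series (Feller, 1971, XIII.5) gives its asymptotics. The bound on $G(t)$ is Cauchy–Schwarz.

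Item 2 is hypercontractivity (Janson, 1997). Item 3 follows by expanding in the orthogonal basis $\prod_{j\in S}\xi_j$. For item 4, apply the Gaussian inequality of Pisier (1986) to $W-\mathbb E[W|\boldsymbol b]$ and the martingale inequality of Burkholder (1973) to $\mathbb E[W|\boldsymbol b]$, then use the triangle inequality in $L^{q/2}$. $\square$

### A.1. Jumps of the Bayes Predictor

The vector $\boldsymbol x^{(j)}=\boldsymbol x-x_j\boldsymbol\Sigma\boldsymbol e_j$ is independent of $x_j$. Define
$$\mathcal T_tF=\big(\partial_jF(\boldsymbol b,\boldsymbol x^{(j)}+t\boldsymbol\Sigma\boldsymbol e_j)\big)_{j\le p}\in(L^2)^p,\qquad D(F)=\sum_j\|\partial_jF\|^2 .$$
Thus $J_p(t)=\|\mathcal T_tf^*\|^2$ and $D(F)=\int\|\mathcal T_tF\|^2\varphi(t)dt$. If $F$ has degree at most $r$ in $\boldsymbol x$, Lemma A.1(1) and $h_l'=\sqrt l\,h_{l-1}$ give
$$\|\mathcal T_tF\|^2\le K_r(t)D(F),\qquad\|\tfrac{d}{dt}\mathcal T_tF\|^2\le rK_r(t)D(F). \tag{2}$$

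**Lemma A.2.** *Let $\vartheta=1-\lambda^2$. For integers $R,L\ge1$ there is $F$ of type $(R,RL)$ with $\|F\|\le C$, $D(F)\le C$ and*
$$\|f^*-F\|\le C(R^{-3}+\vartheta^L),\qquad\|\mathcal T_t(f^*-F)\|\le Ce^{t^2/4}(R^{-3/4}+\sqrt L\,\vartheta^L).$$
*Both $G=F$ and $G=f^*$ satisfy $\|\mathcal T_tG\|+\|\frac d{dt}\mathcal T_tG\|\le Ce^{t^2/4}$. If $f$ is linear, one may take $R=1$ and omit the negative powers of $R$.*

*Proof.* We use a Neumann series, as Le Morvan et al. (2020) do for linear targets. Write $x_j=\boldsymbol d_j^\intercal\boldsymbol g$, with $\boldsymbol g$ standard Gaussian and $\boldsymbol d_j=\boldsymbol\Sigma^{1/2}\boldsymbol e_j$. Let $I_r$ be the isometry from symmetric $r$-tensors onto the $r$-th Hermite space of $\boldsymbol g$, and write $f_r=I_r(\boldsymbol U_r)$. Let $\boldsymbol\Pi_{\boldsymbol b}$ project onto $\mathrm{span}\{\boldsymbol d_j:b_j=1\}$. Conditional expectation maps $f_r$ to $f_r^*=I_r(\boldsymbol\Pi_{\boldsymbol b}^{\otimes r}\boldsymbol U_r)$ (Janson, 1997, Chapter 4).

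The nonzero eigenvalues of $\boldsymbol M=\lambda\sum_jb_j\boldsymbol d_j\boldsymbol d_j^\intercal$ lie in $[\lambda^2,1]$. Hence $\boldsymbol Q_L=\boldsymbol I-(\boldsymbol I-\boldsymbol M)^L$ satisfies
$$(1-\vartheta^L)\boldsymbol\Pi_{\boldsymbol b}\preceq\boldsymbol Q_L\preceq\boldsymbol\Pi_{\boldsymbol b}.$$
The function $F_{r,L}=I_r(\boldsymbol Q_L^{\otimes r}\boldsymbol U_r)$ is observable, has degree at most $rL$ in $\boldsymbol b$, and obeys $\|F_{r,L}\|\le\|f_r\|$ and $\|f_r^*-F_{r,L}\|\le r\vartheta^L\|f_r\|$.

Apply Lemma A.1(3) to each increment $F_{r,L'+1}-F_{r,L'}$ and sum over $L'\ge L$. This gives
$$D(f_r^*-F_{r,L})^{1/2}\le Cr^{3/2}\sqrt{L+1}\,\vartheta^L\|f_r\| .$$
For $L=0$ and $r\ge1$ we have $F_{r,0}=0$, so this also bounds $D(f_r^*)$.

Take $F=\sum_{r\le R}F_{r,L}$ and apply (2) term by term. The claims follow because, by Assumption 3.1 and Cauchy–Schwarz,
$$\sum_{r>R}\|f_r\|^2\le CR^{-6},\qquad\sum_{r>R}r^{7/4}\|f_r\|\le CR^{-3/4},\qquad\sum_rr^{9/4}\|f_r\|\le C.$$
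In particular $\sum_r\mathcal T_tf_r^*$ and its derivative converge locally uniformly in $t$. $\square$

### A.2. A Test Function for the Lower Bound

Let $F$ have type $(R,m)$ with $\mathcal T_\alpha F\ne0$, and let $k\ge(R+1)^2$. Put
$$G_j=\frac{(\mathcal T_\alpha F)_j}{\|\mathcal T_\alpha F\|},\qquad H_j=\xi_j\,G_j\,K_k(\alpha,x_j),\qquad H=\sum_jH_j .$$
Each $G_j$ is independent of $(b_j,x_j)$, and $\sum_j\|G_j\|^2=1$. Let $\mathsf E$ denote conditional expectation given the mask and the observed features.

**Lemma A.3.** *We have $\langle H,F\rangle=\|\mathcal T_\alpha F\|$, $H\perp\mathcal P_k$, $\|H\|^2\le CmK_k(\alpha)$ and*
$$\|\mathsf EH\|\le\mathsf B_k:=\sqrt{K_k(\alpha)/\varepsilon}+Cme^{\alpha^2/4}.$$
*Consequently, every observable $g\in L^2$ satisfies*
$$\|g-F\|\ge\big(\|\mathcal T_\alpha F\|-|\langle g,H\rangle|\big)/\mathsf B_k. \tag{3}$$

*Proof.* **Inner products.** The functional $\mathcal L(g)=\int K_k(\alpha,t)g(t)\varphi(t)dt-g(\alpha)$ vanishes on polynomials of degree at most $k$. For $Y(\boldsymbol b,\boldsymbol x)$ polynomial in $\boldsymbol x$, integrating over $(b_j,x_j)$ gives
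$$\langle H_j,Y\rangle=\mathbb E\big[G_j(\mathcal T_\alpha Y)_j\big]+\mathbb E\big[G_j\,\mathcal L\big(t\mapsto(\mathcal T_tY)_j\big)\big]. \tag{4}$$
Taking $Y=F$ proves the first claim. If $Y$ is a polynomial in $\tilde{\boldsymbol x}$, then $\mathcal T_\alpha Y=0$, because $\tilde{\boldsymbol x}$ does not depend on $b_j$ when $x_j=\alpha$. Hence $H\perp\mathcal P_k$. The bound on $\|H\|$ is Lemma A.1(3).

**Norm of $\mathsf EH$.** Let $d=(R+1)^2$ and split $K_k=K_d+(K_k-K_d)$. By Lemma A.1(1,3), the part of $H$ containing $K_d$ has norm at most $Cme^{\alpha^2/4}$. The other part is $\sum_j\xi_jV_j$, with
$$V_j=G_j\sum_{d<l\le k}h_l(\alpha)h_l(x_j).$$

Fix $\boldsymbol b$, take norms over $\boldsymbol x$ only, and put $\Gamma_{ij}=\boldsymbol d_i^\intercal\boldsymbol\Pi_{\boldsymbol b}\boldsymbol d_j$. Since $0\preceq\boldsymbol\Gamma\preceq\boldsymbol\Sigma$, we have $\sum_j\Gamma_{ij}^2\le\lambda^{-2}$. Call $(i,j)$ *regular* unless $i=j$ and $b_j=1$. Regular pairs satisfy $|\Gamma_{ij}|\le\sqrt{1-\lambda}$. Indeed, a missing feature has $\Gamma_{jj}\le1-\lambda$, and two distinct observed features have $|\Gamma_{ij}|=|\Sigma_{ij}|\le1-\lambda$.

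Write $G_j=\sum_{r\le R}I_r(\boldsymbol U_{j,r})$. These tensors are supported on $\boldsymbol d_j^\perp$, so
$$I_r(\boldsymbol U_{j,r})\,h_l(x_j)=\tbinom{r+l}{r}^{1/2}I_{r+l}\big(\mathrm{Sym}(\boldsymbol U_{j,r}\otimes\boldsymbol d_j^{\otimes l})\big).$$
The operator $\mathsf E$ applies $\boldsymbol\Pi_{\boldsymbol b}$ to every slot. Two resulting terms, indexed by $(i,r,l)$ and $(j,r',l')$, are orthogonal unless $r+l=r'+l'$. In that case, every matching of slots pairs at least $l-R$ copies of $\boldsymbol\Pi_{\boldsymbol b}\boldsymbol d_i$ with $\boldsymbol\Pi_{\boldsymbol b}\boldsymbol d_j$. Their inner product is therefore at most $(l+R)^R|\Gamma_{ij}|^{l-R}\|G_i\|\|G_j\|$ in modulus.

Also $|h_l(\alpha)h_{l'}(\alpha)|\le K_{l+R}(\alpha)$, and $R+1\le\sqrt l$ for $l>d$. Summing over $r,r',l$ gives, for regular pairs,
$$|\langle\mathsf EV_i,\mathsf EV_j\rangle|\le Ce^{\alpha^2/2}\,\Gamma_{ij}^2\,\|G_i\|\|G_j\|\sum_{l\ge1}l\,(2l)^{\sqrt l}(1-\lambda)^{(l-\sqrt l-1)/2}.$$
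The series converges. By the row-sum bound on $(\Gamma_{ij}^2)$, the regular pairs contribute at most $Ce^{\alpha^2/2}\sum_j\|G_j\|^2$ to $\|\sum_j\xi_j\mathsf EV_j\|^2$. The remaining pairs contribute at most $\varepsilon^{-2}K_k(\alpha)\sum_jb_j\|G_j\|^2$.

Averaging over $\boldsymbol b$ yields $K_k(\alpha)/\varepsilon+Ce^{\alpha^2/2}$, which proves the bound on $\|\mathsf EH\|$. Finally, (3) follows from $\langle F-g,H\rangle=\langle F-g,\mathsf EH\rangle$. $\square$

### A.3. Construction of a Polynomial Predictor

If $\psi$ is a narrow polynomial bump with $\psi(\alpha)=1$, then $1-\psi(\tilde x_j)=b_j(1-\psi(x_j))$ is a proxy for $b_j$. Substituting it directly into $F$ can produce errors that grow with $p$, because the bumps at different coordinates are correlated. We remove these errors with Wick products.

For random variables $(X_j)_{j\in S}$, write $X_U=\prod_{j\in U}X_j$. Their Wick products (Avram & Taqqu, 1987) are defined recursively by
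$$X_S=\sum_{U\subseteq S}{:}X_U{:}\ \mathbb EX_{S\setminus U}. \tag{5}$$
The product ${:}X_S{:}$ is multilinear in the random variables and is centered for $S\neq\emptyset$. It is a polynomial, affine in each $X_j$, whose coefficients depend only on the moments $\mathbb EX_U$. Its derivative in $X_j$ is ${:}X_{S\setminus j}{:}$.

Write $\boldsymbol x=\boldsymbol x'+\sqrt\lambda\,\boldsymbol z$, with independent $\boldsymbol x'\sim\mathcal N(0,\boldsymbol\Sigma-\lambda\boldsymbol I)$ and $\boldsymbol z\sim\mathcal N(0,\boldsymbol I)$. For a smooth function $g$ of $(x_j',z_j)$, set $\|g\|_{1,q}=\|g\|_q+\||\nabla g|\|_q$. This does not depend on $j$.

**Lemma A.4.** *Let $X_j^{a}=b_jg_a(x_j',z_j)$ for $a\le s$. Let $q_a\le Q$ satisfy $1/q:=\sum_a1/q_a\le1/2$. For any array $\boldsymbol t$ supported on distinct indices,*
$$\Big\|\sum t_{j_1\dots j_s}\,{:}X^1_{j_1}\cdots X^s_{j_s}{:}\Big\|_q\le(CQ)^s\,s!\;|\boldsymbol t|\prod_a\|g_a\|_{1,q_a}.$$

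*Proof.* We iterate a Poincaré inequality, in the manner of Adamczak & Wolff (2015). The sum is centered. Its derivative in $b_j$, $x_j'$ or $z_j$ is $\sum_a\dot X_j^aW_{a,j}$, where $\dot X_j^a$ is the corresponding derivative of $X_j^a$. Here $W_{a,j}$ is the Wick sum of order $s-1$ obtained by fixing $j_a=j$ and deleting that factor; it is a constant if $s=1$.

Apply Lemma A.1(4), then Hölder's inequality with exponent $q_a$ on $\dot X^a_j$, then the induction hypothesis. For each $a$, the squared norms of the slices $\{j_a=j\}$ of $\boldsymbol t$ sum to $|\boldsymbol t|^2$. $\square$

Fix $\eta\in(0,1/4]$, on which constants in this subsection may depend. Let $\mathcal U(T)$ be the set of functions
$$u(t)=\int\cos(\omega(t-\alpha))\,\mu(d\omega)$$
such that $\mu$ is a probability measure on $[\eta T,T]$ and $\int u^2dt\le4\pi/T$. Note that $u(\alpha)=1$, $|u|\le1$ and $|u'|\le T$. Put
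$$\mathcal W(u)=\varepsilon\sum_j\|u(x_j)\partial_jF\|^2=\varepsilon\int u(t)^2\|\mathcal T_tF\|^2\varphi(t)\,dt .$$

**Lemma A.5.** *Let $F$ have type $(R,m)$ with $\|F\|\le C$ and $m$ larger than a constant. Suppose $|\alpha|\le m$ and $m^2\le T'\le T\le e^m$, and let $u\in\mathcal U(T)$, $v\in\mathcal U(T')$. There is a polynomial $P$ in $\tilde{\boldsymbol x}$, of degree at most $(1+\eta)T^2+Cm^2T'^2$, such that*
$$\|P-F\|\le\Big(\mathcal W(u)+\frac{Cm^{3/2}}{T'}\big(\mathcal W(u)+\mathcal W(v)\big)\Big)^{1/2}+e^{-T'} .$$
*The absolute values of its coefficients sum to $O(p^m)$ when the other parameters are fixed.*

*Proof.* **Step 1: polynomial bumps.** The $l$-th Hermite coefficient of $e^{i\omega t}$ is $e^{-\omega^2/2}(i\omega)^l/\sqrt{l!}$. For $l\ge T^2$, the squared $l$-th coefficient of $u$ is thus at most $e^{-T^2}(eT^2/l)^l$. For $l>(1+\eta)T^2$ this is at most $e^{-c_\eta l}$, with $c_\eta>0$.

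Choose $\varrho\in(0,1)$ with $(1+2\varrho)e^{-c_\eta}<1$, and set
$$q_1=2+\varrho,\qquad q_2=2m(2+\varrho)/\varrho,\qquad\text{so that }\ 1/q_1+m/q_2=1/2 .$$
Truncate the Hermite series of $u$ at degree $(1+\eta)T^2$, and that of $v$ at degree $20q_2T'^2$. Add constants so that the resulting polynomials $\psi$ and $\chi$ equal $1$ at $\alpha$. Lemma A.1 gives $\|h_l\|_{1,q}\le C\sqrt{l+1}\,(q-1)^{l/2}$ and $|h_l(\alpha)|\le C(l+1)^{1/4}e^{m^2/4}$. Summing the geometric tails and using $m^2\le T'$,
$$\|\psi-u\|_{1,2+2\varrho}+\|\chi-v\|_{1,2q_2}\le e^{-cT'^2}. \tag{6}$$

**Step 2: centered bumps.** For fixed $x_j'$, subtract from $u(x_j)$ its projection on polynomials of degree at most $2R$ in $z_j$. Call the result $u_j^\circ$, and define $v_j^\circ$ likewise. The $l$-th coefficient removed from $u$, and its derivative in $x'_j$, are bounded by $T^{l+1}e^{-\lambda\eta^2T^2/2}$. The same holds for $v$ with $T'$. Since $(q_2T)^{CR}\le e^{Cm^2}$, we get, for $q\le2q_2$,
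$$\|u_j^\circ-u(x_j)\|_{1,q}+\|v_j^\circ-v(x_j)\|_{1,q}\le e^{-cT'^2}. \tag{7}$$
This bound also holds conditionally on any value of $x_j'$.

Let $G$ be a polynomial of degree at most $R$ in $z_j$. Lemma A.1(1) gives $G^2\varphi\le C\sqrt m\;\mathbb EG^2$ pointwise. Combine this with $\int v^2\le4\pi/T'$, and treat $v_j^\circ-v(x_j)$ by (7) and hypercontractivity. Uniformly in $x_j'$,
$$\mathbb E_{z_j}[(v_j^\circ G)^2]\le\Lambda\,\mathbb E_{z_j}G^2,\qquad\Lambda=C\sqrt m/T'. \tag{8}$$

**Step 3: an ideal approximant.** Extend $F$ to be affine in each real variable $b_j$. Define
$$b_j^\tau=b_j\big(1-v_j^\circ-\tau(u_j^\circ-v_j^\circ)\big),\qquad P^\circ=\big(1+\tfrac d{d\tau}\big)F(\boldsymbol b^\tau,\boldsymbol x)\big|_{\tau=0}.$$
Expanding to first order in $\tau$ ensures that each term uses the bump of high frequency at most once. Taylor's formula in $\boldsymbol b$ gives
$$P^\circ-F=\sum_{S\ne\emptyset}(-1)^{|S|}b_S\Psi_S\,\partial_SF,\qquad\Psi_S=\sum_{i\in S}\Big(u_i^\circ-\frac{|S|-1}{|S|}v_i^\circ\Big)\prod_{j\in S\setminus i}v_j^\circ .$$

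The terms are orthogonal. Indeed, if $j\in S\setminus S'$, then $\partial_SF\,\partial_{S'}F$ has degree at most $2R$ in $z_j$, so integrating the product of the two terms over $z_j$ gives zero.

The singletons contribute $\mathcal W(u^\circ):=\varepsilon\sum_j\|u_j^\circ\partial_jF\|^2$ to the squared norm. For $|S|=s\ge2$,
$$\Psi_S^2\le2s\sum_{i\in S}\big((u_i^\circ)^2+(v_i^\circ)^2\big)\prod_{j\in S\setminus i}(v_j^\circ)^2 .$$
Apply (8) successively to each $j\in S\setminus i$. Then apply Lemma A.1(3) to $\partial_iF$ at fixed $(\boldsymbol x',\boldsymbol z)$. The sets of size $s$ contribute at most
$$2s\binom m{s-1}\Big(\frac\Lambda{1-\varepsilon}\Big)^{s-1}\big(\mathcal W(u^\circ)+\mathcal W(v^\circ)\big).$$
As $m\Lambda\le C$, the sum over $s\ge2$ is at most $Cm\Lambda(\mathcal W(u^\circ)+\mathcal W(v^\circ))$.

By (7), hypercontractivity and $D(F)\le Cm$, replacing $u^\circ,v^\circ$ by $u,v$ changes $\mathcal W^{1/2}$ by at most $e^{-cT'^2}$. So $P^\circ$ satisfies the claimed inequality, with remainder $e^{-cT'^2}$. It remains to approximate $P^\circ$ by a polynomial in $\tilde{\boldsymbol x}$.

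**Step 4: Wick expansion.** Write $F=\sum_{|S|\le m}b_Sc_S(\boldsymbol x)$. By Möbius inversion and observability, $c_S$ depends only on $\boldsymbol x_S$. Thus $F$ is a linear combination of products $\prod_{j\in S}b_jx_j^{l_j}$, and (5) gives
$$F=\sum_{S,\boldsymbol l}t_{S,\boldsymbol l}\ {:}\prod_{j\in S}(b_jx_j^{l_j}){:},\qquad|S|\le m,\quad\sum_jl_j\le R .$$
There is one Wick factor for each $j\in S$. The number $t_{S,\boldsymbol l}$ is the expectation of the coefficient of $\boldsymbol x_S^{\boldsymbol l}$ in $\partial_SF$, viewed as a polynomial in $\boldsymbol x_S$.

To bound it, expand $\partial_SF$ in Hermite polynomials of $\boldsymbol z_S$. There are at most $4^m$ coefficients, each of $L^2$ norm at most $\|\partial_SF\|$. After substituting $z_j=(x_j-x_j')/\sqrt\lambda$, each of these Hermite polynomials has coefficients at most $(CR(1+\max_{j\in S}|x_j'|))^R$. Cauchy–Schwarz gives $|t_{S,\boldsymbol l}|\le(Cm)^{Cm}\|\partial_SF\|$. By Lemma A.1(3),
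$$\sum_{S,\boldsymbol l}t_{S,\boldsymbol l}^2\le(Cm)^{Cm}. \tag{9}$$

For a random vector $\boldsymbol B$, put $F[\boldsymbol B]=\sum t_{S,\boldsymbol l}\,{:}\prod_{j\in S}(B_jx_j^{l_j}){:}$. Integrating over $\boldsymbol z$ shows that the variables $b_j^\tau x_j^{l_j}$ and $b_jx_j^{l_j}$ have the same mixed moments over distinct coordinates. Their Wick polynomials therefore have the same coefficients, and $F[\boldsymbol b^\tau]=F(\boldsymbol b^\tau,\boldsymbol x)$. Now define
$$\hat b_j^\tau=b_j\big(1-\chi(x_j)-\tau(\psi-\chi)(x_j)\big),\qquad P=\big(1+\tfrac d{d\tau}\big)F[\hat{\boldsymbol b}^\tau]\big|_{\tau=0}.$$
Since $\psi(\alpha)=\chi(\alpha)=1$,
$$\hat b_j^\tau x_j^l=\big(1-\chi-\tau(\psi-\chi)\big)(\tilde x_j)\,\tilde x_j^l .$$
Hence $P$ is a polynomial in $\tilde{\boldsymbol x}$ of degree at most $R+\deg\psi+m\deg\chi$, as required. It is a sum of $O(p^m)$ monomials whose coefficients are bounded independently of $p$, by (9) and Hölder's inequality.

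**Step 5: comparison.** List each $S$ in increasing order and group the terms of $P-P^\circ$ by $|S|$ and $\boldsymbol l$. Using multilinearity, replace $\psi,\chi$ by $u^\circ,v^\circ$ one factor at a time. This writes $P-P^\circ$ as a combination, of total weight at most $C^m$, of sums of the form in Lemma A.4.

In each sum, one factor contains $\psi-u^\circ$ or $\chi-v^\circ$. At most one factor involves $\psi$ or $u^\circ$; give it the exponent $q_1$, and give the others $q_2$. By (6), (7) and Hölder's inequality, the factor containing the difference has norm at most $C(Cm)^{Cl_j}e^{-cT'^2}$. Every other factor has norm at most $CT(Cm)^{Cl_j}$. Lemma A.4 and (9) give
$$\|P-P^\circ\|\le(CmT)^{Cm}e^{-cT'^2}\le e^{CT'-cT'^2}.$$
Together with Step 3, this proves the lemma for $m$ large. $\square$

### A.4. Proof of Proposition 3.2

All estimates here are for $k\to\infty$, uniformly in $p$. Take $F$ from Lemma A.2 with $R=\lceil k^{1/11}\rceil$ and $L=\lceil\log^2k\rceil$. For large $k$,
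$$m=RL\le k^{1/10},\qquad\|f^*-F\|=o(k^{-1/4}),\qquad\|\mathcal T_\alpha F\|^2=J_p(\alpha)+o(1).$$

**Lower bound.** Lemma A.1(1) gives $\mathsf B_k^{-2}\sim\pi\varepsilon\varphi(\alpha)/\sqrt k$. By (3), every $P\in\mathcal P_k$ satisfies $\|P-F\|\ge\|\mathcal T_\alpha F\|/\mathsf B_k$, which is trivial if $\mathcal T_\alpha F=0$. The triangle inequality gives the lower bound.

**Upper bound.** Take $T=\sqrt{(1-\eta)k}$ and $T'=k^{3/8}$. Let $u$ and $v$ have frequencies uniform on $[\eta T,T]$ and $[\eta T',T']$. Plancherel's identity and direct integration give
$$\int u^2=\frac\pi{(1-\eta)T},\qquad|u(t)|\le\frac{C}{T|t-\alpha|}.$$
By Lemma A.2, $\|\mathcal T_tF\|^2\varphi(t)$ is uniformly bounded on $\mathbb R$ and uniformly Lipschitz near $\alpha$. Splitting the integral at $|t-\alpha|=T^{-1/2}$ yields
$$\mathcal W(u)=\frac{\pi\varepsilon\varphi(\alpha)\|\mathcal T_\alpha F\|^2}{(1-\eta)T}+O(T^{-3/2}),\qquad\mathcal W(v)=O(1/T').$$
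Lemma A.5 provides $P$ of degree at most $(1-\eta^2)k+Ck^{19/20}\le k$. Since $m^{3/2}/T'^2\le k^{-3/5}$,
$$\sqrt k\,\|P-f^*\|^2\le(1-\eta)^{-3/2}\pi\varepsilon\varphi(\alpha)J_p(\alpha)+o(1).$$
Letting $\eta\to0$ completes the proof. $\square$

### A.5. Proof of Theorem 3.3 and Corollary 3.4

In the next lemma, $O(\cdot)$ and $o(1)$ refer to $p\to\infty$ with $\alpha,\kappa,k,R,m$ fixed.

**Lemma A.6.**

1. *If $F$ has type $(R,m)$, $k\ge(R+1)^2$ and $k>\kappa+1$, then*
$$\mathcal E_p(\alpha,\kappa)^{1/2}\ge\|\mathcal T_\alpha F\|/\mathsf B_k-\|f^*-F\|-o(1).$$
2. *Let $P\in\mathcal P_k$ have $\|P\|=O(1)$ and absolute coefficient sum $O(p^m)$. If $\kappa>k+2m+1$, then $\mathcal E_p(\alpha,\kappa)\le\|P-f^*\|^2+o(1)$.*

*Proof.* **Part 1.** We may assume $\mathcal T_\alpha F\neq0$. Let a dagger denote an independent copy of the input, and put
$$\boldsymbol s=\big(|\bar{\boldsymbol x}|^2,\ |\bar{\boldsymbol x}^\dagger|^2,\ \bar{\boldsymbol x}^\intercal\bar{\boldsymbol x}^\dagger\big)/p,\qquad\boldsymbol s_0=(1,1,0).$$
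By Lemma A.1(4), $|\boldsymbol s-\boldsymbol s_0|=O(p^{-1/2})$ in every $L^q$. Averaging over the hidden layer,
$$\mathbb E|\langle\boldsymbol\Phi,H\rangle|^2=\mathbb E[HH^\dagger\mathsf k(\boldsymbol s)].$$
Here $\mathsf k(\boldsymbol s)=\mathbb E\sigma(Z)\sigma(Z^\dagger)$ for a centered Gaussian pair with variances $1+s_1$, $1+s_2$ and covariance $1+s_3$.

This pair is nondegenerate at $\boldsymbol s_0$, so $\mathsf k$ is smooth near $\boldsymbol s_0$. It also grows at most linearly. Its Taylor polynomial $\mathsf k_0$ of degree $2k-1$ therefore satisfies $|\mathsf k-\mathsf k_0|=O(|\boldsymbol s-\boldsymbol s_0|^{2k})$ on its whole domain. Since $\|H\|=O(1)$, replacing $\mathsf k$ by $\mathsf k_0$ costs $O(p^{-k})$.

The function $\mathsf k_0(\boldsymbol s)$ is a polynomial in $\tilde{\boldsymbol x}$ and $\tilde{\boldsymbol x}^\dagger$. Apply (4) in both arguments to $\mathbb E[H_iH_j^\dagger\mathsf k_0]$. Only the coefficients of $x_i^l(x_j^\dagger)^{l'}$ with $l,l'>k$ survive, where the masks, $\boldsymbol x^{(i)}$ and $\boldsymbol x^{\dagger(j)}$ are held fixed.

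With these variables fixed, $\bar{\boldsymbol x}/\sqrt p$ is affine in $x_i$. Its slope has norm $O(p^{-1/2})$, and its intercept has norm $O(1)$ in every $L^q$. The same holds for the copy. The surviving coefficients are thus $O(p^{-k-1})$ in $L^2$. Since $\sum_{i,j}\|G_i\|\|G_j\|\le p$,
$$\mathbb E|\langle\boldsymbol\Phi,H\rangle|^2=O(p^{-k}).$$

Comparison with $\boldsymbol a=0$ gives $|\hat{\boldsymbol a}|^2\le\sum_iy_i^2/\gamma$, so $\mathbb E|\hat{\boldsymbol a}|^2=O(p^{\kappa+1})$. By Cauchy–Schwarz, $\mathbb E|\langle\hat f_\gamma,H\rangle|\to0$ uniformly in $\gamma\ge1/p$. Now apply (3) and Jensen's inequality.

**Part 2.** Let $\bar\sigma=\sigma*\varphi$. Its derivatives are linearly independent. Otherwise, by injectivity of Gaussian convolution, $\sigma$ would solve a homogeneous linear differential equation with constant coefficients, contrary to Assumption 3.1.

For each $l\le k$ we can therefore choose $g_l\in C_c^\infty$ with
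$$\int\bar\sigma^{(l+2j)}g_l=\mathbf 1_{j=0},\qquad0\le j\le2m .$$
Put $S_l(x)=\int\sigma(x+t)g_l(t)dt$ and $Y_l(s)=\mathbb ES_l^{(l)}(\sqrt s\,Z)$, with $Z\sim\mathcal N(0,1)$. The heat equation gives $Y_l^{(j)}(1)=2^{-j}\int\bar\sigma^{(l+2j)}g_l$. As $Y_l$ grows at most linearly, $Y_l(s)=1+O(|s-1|^{2m+1})$ for all $s\ge0$.

For a multi-index $\boldsymbol l$ of total degree $l$, Gaussian integration by parts gives
$$\mathbb E_{\boldsymbol w,t}\Big[p^{l/2}\frac{g_l(t)}{\varphi(t)}\prod_j\big(\sqrt{l_j!}\,h_{l_j}(w_j)\big)\ \sigma\Big(\frac{\boldsymbol w^\intercal\bar{\boldsymbol x}}{\sqrt p}+t\Big)\Big]=\bar{\boldsymbol x}^{\boldsymbol l}\,Y_l(|\bar{\boldsymbol x}|^2/p).$$
The right side is within $O(p^{-m-1/2})$ of $\bar{\boldsymbol x}^{\boldsymbol l}$ in $L^2$. Write $P$ in the variables $\bar{\boldsymbol x}$, which preserves the order of its coefficient sum, and add up over its monomials. We obtain a weight $\Omega(\boldsymbol w,t)$ with $\|\Omega\|_4=O(p^{m+k/2})$ and $\|\mathbb E_{\boldsymbol w,t}[\Omega\sigma]-P\|\to0$.

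The output weights $a_i^*=\Omega(\boldsymbol w_i,t_i)/\sqrt N$ then satisfy
$$\mathbb E|\boldsymbol a^*|^2=O(p^{k+2m}),\qquad\mathbb E\|\boldsymbol a^{*\intercal}\boldsymbol\Phi-f^*\|^2\le\|P-f^*\|^2+o(1)+O(p^{k+2m}/N).$$

We finish with a leave-one-out argument, as in Zhang (2003). Take $\gamma=p$ and fit the network on $n+1$ samples, with residuals $\rho_i$. Let $M=\max_{i\le n+1}|\boldsymbol\Phi(\tilde{\boldsymbol x}_i)|^2$. By the Sherman–Morrison formula, leaving out sample $i$ multiplies its residual by a factor in $[1,1+M/p]$. By exchangeability,
$$\mathbb E(y-\hat f_\gamma)^2\le\mathbb E\Big[(1+M/p)^2\frac1{n+1}\sum_i\rho_i^2\Big].$$

All moments of $|\boldsymbol\Phi|^2$ are bounded and $n$ is polynomial in $p$, so $M/p\to0$ in $L^4$. Since $\sum\rho_i^2\le\sum y_i^2$ and $\mathbb Ey^4\le C_0$, removing the factor $(1+M/p)^2$ costs $o(1)$. Comparing the ridge objective with its value at $\boldsymbol a^*$ gives
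$$\mathbb E(y-\hat f_\gamma)^2\le\mathbb E(y-\boldsymbol a^{*\intercal}\boldsymbol\Phi)^2+\frac{p\,\mathbb E|\boldsymbol a^*|^2}{n+1}+o(1).$$
The middle term tends to zero. Subtracting the Bayes risk proves the claim. $\square$

For Theorem 3.3, use the functions constructed in Section A.4. Apply Part 1 with $k=\lfloor\kappa\rfloor+2$ and Part 2 with $k=\lfloor\kappa-3\kappa^{1/10}\rfloor$. In both cases $k/\kappa\to1$. Let $p\to\infty$, then $\kappa\to\infty$, then $\eta\to0$.

For Corollary 3.4, Part 1 with a large fixed $k$ shows that the limiting risk stays bounded away from zero on every bounded range of $\kappa$. Hence $\kappa_\delta\to\infty$, and inverting Theorem 3.3 gives the result. $\square$

### A.6. Proof of Theorem 3.5

Constants may now also depend on $\zeta$ and $\inf_p|\boldsymbol\beta|$. Write $\alpha=\alpha_\delta$, so that $e^{-\alpha^2/2}=\delta^{\zeta^2}$. Take $F$ from Lemma A.2 with $R=1$ and $m=L=\lceil C_1\log(1/\delta)\rceil$, where $C_1\ge2$ is large enough that $\vartheta^L\le\delta^2$.

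**Lower bound for $\zeta<1$.** Correlating $f^*$ with the observable function $(\boldsymbol b\odot\boldsymbol\beta)^\intercal\boldsymbol x$ gives $\|f^*\|^2\ge\varepsilon\lambda^3|\boldsymbol\beta|^2$. Also $f^*=\sum_jb_j\theta_jx_j$, so $\|f^*\|^2\le\lambda^{-1}\sum_j\mathbb E\theta_j^2$. Since $\nu_j\ge\lambda$ and $\alpha\ge1$ for small $\delta$, equation (1) yields
$$J_p(\alpha)\ge\sum_j\mathbb E\theta_j^2\nu_j\ge c .$$
By Lemma A.2, $\|\mathcal T_\alpha F\|\ge c$ as well. Lemma A.6(1) with $k=\lfloor\kappa\rfloor+4$ gives
$$\liminf_p\mathcal E_p(\alpha,\kappa)^{1/2}\ge\frac{c\,\delta^{\zeta^2/2}}{k^{1/4}+m}-C\delta^2 .$$
For small $\delta$, this can be at most $\sqrt\delta$ only if $\kappa\ge c\,\delta^{-2(1-\zeta^2)}$.

**Upper bounds.** Take $\eta=1/4$ and $T=T'=m^2\max(1,\delta^{\zeta^2-1})$. Let $u_0$ be the bump with frequencies uniform on $[T/2,3T/4]$, so that $\int u_0^2=4\pi/T$. Set
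$$u(t)=v(t)=u_0(t)\Big(\frac{\sin(e\alpha(t-\alpha))}{e\alpha(t-\alpha)}\Big)^{\lceil\alpha^2\rceil}.$$
The second factor adds to the frequency a sum of $\lceil\alpha^2\rceil$ independent uniform variables on $[-e\alpha,e\alpha]$. This sum is $O(m^{3/2})$, hence at most $T/4$ in modulus for small $\delta$. Thus $u\in\mathcal U(T)$, and the hypotheses of Lemma A.5 hold.

By (2), $\|\mathcal T_tF\|^2\le C(1+t^2)$. On $|t-\alpha|\le1/\alpha$ we have $\varphi(t)\le e\varphi(\alpha)$, and elsewhere $|u|\le e^{-\alpha^2}|u_0|$. Therefore
$$\mathcal W(u)\le C\alpha^2\delta^{\zeta^2}/T\le C\delta/\log(1/\delta).$$
Lemma A.5 gives a polynomial of degree at most $Cm^2T^2$ with $\|P-f^*\|^2\le\delta$ for small $\delta$. By Lemma A.6(2),
$$\kappa_\delta(\alpha_\delta)\le Cm^2T^2\le C\log^6(1/\delta)\,\max\big(1,\delta^{-2(1-\zeta^2)}\big).\qquad\square$$
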